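# A Short Proof of Exact Component Extraction in Column-Wise Orthogonal Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CAPD algorithm of da Silva, Comon and de Almeida decomposes a three-way tensor by alternating projections and deflation. Their main theorem concerns tensors with an essentially unique CP decomposition and one column-wise orthogonal factor. It states that the algorithm extracts a true rank-1 component whenever the projections converge to an intersection point. We give a short proof, over the real or complex field, that needs no auxiliary lemma. We also make the scaling explicit. The original update is exact for unit-norm components, as assumed in the original proof, and correct up to a nonzero scalar otherwise. A rescaled update is exact for arbitrary norms.

*Keywords:* CP decomposition, uniqueness, alternating projection, deflation, substitution method.

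## 1. Introduction

A common point of two sets $\mathcal M$ and $\mathcal N$ can be sought with the iteration

$$\mathbf x^{(k+1)}=\pi_{\mathcal M}\pi_{\mathcal N}(\mathbf x^{(k)}),\qquad k=0,1,\ldots, \tag{1}$$

where $\pi$ denotes a nearest-point projection. Its convergence was established in [1] for linear subspaces. Local results for manifolds are given in [2, 3].

In [4], iteration (1) is combined with deflation to compute a canonical polyadic (CP) decomposition having one column-wise orthogonal factor. The main result, [4, Theorem 4.3], says that if the decomposition is essentially unique, then a limit lying in the intersection yields one of its components. The proof goes through two lemmas, the construction of a second decomposition, and a computation of inner products between the new factors.

The closest earlier result is the uniqueness criterion of Jiang and Sidiropoulos [5]; see also [6, Theorems 1.11 and 1.15]. Its necessity part says that, under uniqueness, a combination of the Khatri-Rao columns with two or more nonzero coefficients is never a Kronecker product. The second decomposition is classical as well. It underlies the substitution method [7, 8, 9], which is stated without coordinates in [10, Proposition 3.11].

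In this paper we keep that classical decomposition and shorten the reasoning around it. All its terms but one are annihilated by a vector that the algorithm already computes. By uniqueness, the same holds for the true components, and the theorem follows. None of the results cited above is needed in the proof. As in [4, Theorem 4.3], convergence is a hypothesis: we do not revisit the separate local convergence study in [4].

Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 contains the proof. Section 5 compares it with earlier arguments and examines the uniqueness hypothesis, and Section 6 concludes.

*Notation:* $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $\otimes$, $\boxtimes$ and $\odot$ for the tensor, Kronecker and Khatri-Rao products. The superscripts $^*$, $^{\mathsf T}$, $^{\mathsf H}$ and $^+$ indicate the conjugate, transpose, conjugate transpose and pseudo-inverse. Norms are Euclidean or Frobenius, and $\mathbf e_i$ is a standard basis vector.

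## 2. Column-wise orthogonal CP decomposition

Let $\mathcal T=\sum_{i=1}^R\mathbf a_i\otimes\mathbf b_i\otimes\mathbf c_i\in\mathbb K^{I\times J\times K}$ have rank $R$ and factor matrices $\mathbf A,\mathbf B,\mathbf C$. We identify tensors with their mode-1 unfoldings, so that

$$\mathbf T=\sum_{i=1}^R\mathbf X_i,\qquad \mathbf X_i=\mathbf a_i(\mathbf c_i\boxtimes\mathbf b_i)^{\mathsf T}. \tag{2}$$

The $\mathbf X_i$ are the *components*. Any matrix of the form $\mathbf a(\mathbf c\boxtimes\mathbf b)^{\mathsf T}$ is called *decomposable*. Multiplication on the left by a matrix preserves this form.

The factor $\mathbf A$ is *column-wise orthogonal* if $\mathbf a_i^{\mathsf H}\mathbf a_j=0$ for $i\ne j$. The decomposition is *essentially unique* if any $R$ decomposable terms with sum $\mathbf T$ are $\mathbf X_1,\ldots,\mathbf X_R$ in some order. No such term can vanish, because the rank is $R$.

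This is the usual notion of uniqueness, and the one used in the proof in [4]. Uniqueness among orthogonal decompositions only, which is studied in [11], is weaker (see Section 5.2).

## 3. The CAPD algorithm

Set $\mathbf T_{[1]}=\mathbf T$ and define

$$\mathcal M_r=\operatorname{range}(\mathbf T_{[r]}^{\mathsf H}),\qquad \mathcal N=\{\mathbf c\boxtimes\mathbf b:\ \mathbf b\in\mathbb K^J,\ \mathbf c\in\mathbb K^K,\ \|\mathbf c\boxtimes\mathbf b\|=1\}.$$

For $r=1,\ldots,R-1$, the algorithm performs the following steps.

1. Run (1) on $\mathcal M_r$ and $\mathcal N$. Suppose that it converges to a point $\mathbf x\in\mathcal M_r\cap\mathcal N$.
2. Factor $\mathbf x^*=\widehat{\mathbf c}_r\boxtimes\widehat{\mathbf b}_r$.
3. Compute $\mathbf u=(\mathbf T_{[r]}^{\mathsf H})^+\mathbf x$ and set $\widehat{\mathbf a}_r=\mathbf u/\|\mathbf u\|^2$.
4. Output $\widehat{\mathbf a}_r\otimes\widehat{\mathbf b}_r\otimes\widehat{\mathbf c}_r$, whose unfolding is $\widehat{\mathbf a}_r\mathbf x^{\mathsf H}$, and set $\mathbf T_{[r+1]}=\mathbf T_{[r]}-\widehat{\mathbf a}_r\mathbf x^{\mathsf H}$.

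Since $\mathbf x\in\mathcal M_r$, the vector $\mathbf u$ is the minimum-norm solution of $\mathbf T_{[r]}^{\mathsf H}\mathbf u=\mathbf x$. In other words,

$$\mathbf u^{\mathsf H}\mathbf T_{[r]}=\mathbf x^{\mathsf H}\ne\mathbf 0,\qquad \mathbf u\in\operatorname{range}(\mathbf T_{[r]}). \tag{3}$$

**Remark 1.** In [4], step 3 reads $\widehat{\mathbf a}_r=\mathbf u$, and the proof takes both $\mathbf a_j$ and $\mathbf c_j\boxtimes\mathbf b_j$ to be unit vectors. Some normalisation is necessary. Indeed, doubling $\mathbf T$ doubles its components, but it leaves the first sequence of iterates unchanged and halves $\mathbf u$. The divisor $\|\mathbf u\|^2$ removes this restriction. It is the scaling given by Wedderburn's rank reduction formula, which is used for deflation in [12]. Corollary 4.2 covers the original update.

## 4. Study of the limit points

**Theorem 4.1.** *Let $\mathcal T$ be a rank-$R$ tensor over $\mathbb K$ with an essentially unique CP decomposition whose factor $\mathbf A$ is column-wise orthogonal.*

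*(i) If $\mathbf T_{[r]}=\sum_{i\in S}\mathbf X_i$ for some $S\subseteq\{1,\ldots,R\}$, and $\mathbf x\in\mathcal M_r\cap\mathcal N$, then $\mathbf u\mathbf x^{\mathsf H}/\|\mathbf u\|^2=\mathbf X_j$ for some $j\in S$.*

*(ii) As long as the iterates of each stage $r$ converge to a point of $\mathcal M_r\cap\mathcal N$, the outputs $\widehat{\mathbf a}_r\otimes\widehat{\mathbf b}_r\otimes\widehat{\mathbf c}_r$ of steps 1–4 are distinct rank-1 components of $\mathcal T$.*

*Proof.* By (3), $\mathbf u$ is a combination of the $\mathbf a_i$ with $i\in S$. It is therefore orthogonal to the other $\mathbf a_i$, so $\mathbf u^{\mathsf H}\mathbf T=\mathbf u^{\mathsf H}\mathbf T_{[r]}=\mathbf x^{\mathsf H}\neq\mathbf 0$. Choose $j\in S$ with $\mathbf u^{\mathsf H}\mathbf a_j\neq0$, and move a scalar between $\mathbf a_j$ and $\mathbf b_j$ so that $\mathbf u^{\mathsf H}\mathbf a_j=1$.

The matrix $\mathbf P=\mathbf I-\mathbf a_j\mathbf u^{\mathsf H}$ satisfies $\mathbf P\mathbf a_j=\mathbf 0$ and $\mathbf u^{\mathsf H}\mathbf P=\mathbf 0$. In particular,

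$$\mathbf T=\mathbf a_j\mathbf u^{\mathsf H}\mathbf T+\mathbf P\mathbf T=\mathbf a_j\mathbf x^{\mathsf H}+\sum_{i\ne j}\mathbf P\mathbf X_i. \tag{4}$$

The $R$ terms on the right are decomposable, so they are the components in some order. Now $\mathbf u^{\mathsf H}$ annihilates every $\mathbf P\mathbf X_i$, but not $\mathbf X_j$. Hence $\mathbf X_j$ is the first term, and $\mathbf u^{\mathsf H}$ annihilates all the other components:

$$\mathbf X_j=\mathbf a_j\mathbf x^{\mathsf H},\qquad \mathbf u^{\mathsf H}\mathbf a_i=0\quad(i\ne j). \tag{5}$$

Being a combination of the orthogonal vectors $\mathbf a_i$, the vector $\mathbf u$ is then a multiple of $\mathbf a_j$. From $\mathbf u^{\mathsf H}\mathbf a_j=1$ we get $\mathbf a_j=\mathbf u/\|\mathbf u\|^2$, which proves (i).

Step 4 replaces $S$ by $S\setminus\{j\}$, so (ii) follows by induction from $S=\{1,\ldots,R\}$. ∎

The condition imposed on the starting point in [4, Theorem 4.3] is not needed, since a point of $\mathcal N$ is nonzero. Also, (5) shows that $\mathbf x$ is proportional to a column of $\mathbf C^*\odot\mathbf B^*$, which is [4, Corollary 4.4].

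**Corollary 4.2.** *Let $\mathcal T$ be as in Theorem 4.1. Run the algorithm with the original update $\widehat{\mathbf a}_r=\mathbf u$, and assume that each stage converges to a point of $\mathcal M_r\cap\mathcal N$.*

*(i) If the components have unit norm, the outputs are distinct components of $\mathcal T$.*

*(ii) For arbitrary norms, each output is a nonzero multiple of a component.*

*Proof.* (i) Taking norms in Theorem 4.1(i) gives $\|\mathbf u\|=1/\|\mathbf X_j\|=1$. The two updates thus coincide at every stage.

(ii) Suppose that $\mathbf T_{[r]}=\sum_i t_i\mathbf X_i$, as is the case for $r=1$. Choose an invertible matrix $\mathbf D$ with $\mathbf D\mathbf a_i=t_i\mathbf a_i$ when $t_i\ne0$, and $\mathbf D\mathbf a_i=\mathbf a_i$ otherwise. Then $\mathbf D\mathbf T$ satisfies the hypotheses of Theorem 4.1, and $\mathbf T_{[r]}$ is a sum of some of its components. Hence $\mathbf u\mathbf x^{\mathsf H}=\|\mathbf u\|^2t_j\mathbf X_j$ with $t_j\neq0$, and $\mathbf T_{[r+1]}$ is again a combination of the $\mathbf X_i$. ∎

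## 5. Discussion

Nothing in this section is needed for the proofs above.

### 5.1. Comparison with earlier arguments

The proof in [4] first establishes two properties of the iterates. It then expands $\mathbf u$ in the columns of $\mathbf A$, solves for one Khatri-Rao column, and substitutes it into (2). Uniqueness is used to transfer orthogonality to the new first factor, whose inner products are computed to eliminate the expansion coefficients.

The shortest alternative that we can assemble from the literature has three steps:

1. Show that the columns of $\mathbf C^*\odot\mathbf B^*$ are independent, and hence form a basis of $\mathcal M_1$.
2. Exchange $\mathbf x$ into this basis, as in [10, Proposition 2.3], and deduce from uniqueness that $\mathbf x$ is proportional to one of the columns. This is the necessary condition of [5].
3. Use independence again to see that this column has not been deflated and to recover $\mathbf u$ from $\mathbf x$.

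Our proof dispenses with the first and third steps. It never uses the rank of $\mathbf C\odot\mathbf B$, a basis of $\mathcal M_r$, or the uniqueness of a deflated tensor. A single comparison of terms gives both statements in (5), and so identifies the component together with its scale. The second of these statements is an instance of the known necessary condition [6, Theorem 1.15]. Here it is read directly from $\mathbf u^{\mathsf H}\mathbf P=\mathbf 0$.

### 5.2. The role of uniqueness

The following example shows that uniqueness among orthogonal decompositions would not suffice. It also shows why (4) is retained: there may be no other competing decomposition.

Let $\mathbf F=\mathbf I+\mathbf 1\mathbf 1^{\mathsf T}\in\mathbb K^{3\times3}$, where $\mathbf 1$ is the all-ones vector. For $i=1,2,3$, put $\mathbf Z_i=\mathbf e_i\mathbf e_i^{\mathsf T}\mathbf F$ and $\mathbf Z_{3+i}=\mathbf F\mathbf e_i\mathbf e_i^{\mathsf T}$. A combination of these six rank-1 matrices has entries $(\alpha_m+\beta_n)F_{mn}$. Up to scale, their only linear relation is therefore

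$$\mathbf Z_1+\mathbf Z_2+\mathbf Z_3=\mathbf Z_4+\mathbf Z_5+\mathbf Z_6.$$

Suppose that such a combination equals $\mathbf p\mathbf q^{\mathsf T}\neq\mathbf 0$. Then the matrix $(p_mq_n/F_{mn})=(\alpha_m+\beta_n)$ has rank at most two. Since $(1/F_{mn})=\mathbf 1\mathbf 1^{\mathsf T}-\frac12\mathbf I$ is invertible, some $p_m$ or $q_n$ vanishes.

If $p_m=0$, all the $\beta_n$ are equal, so the combination is a diagonal matrix times the invertible matrix $\mathbf F$. Having rank one, it is a multiple of $\mathbf Z_1$, $\mathbf Z_2$ or $\mathbf Z_3$. The case $q_n=0$ is symmetric. Thus the $\mathbf Z_i$ are, up to scale, the only rank-1 matrices in their span.

Now take $\mathcal T=\sum_{i=1}^5\mathbf e_i\otimes\mathbf Z_i\in\mathbb K^{5\times3\times3}$. Its unfolding has rank five, so its CP decompositions correspond to the bases of that span formed by rank-1 matrices. There are exactly six, one for each omitted $\mathbf Z_j$. Apart from the given one, they are the decompositions (4) for $j=1,\ldots,5$, with

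$$\mathbf x=\operatorname{vec}(\mathbf Z_6)/\|\mathbf Z_6\|,\qquad \mathbf u=(1,1,1,-1,-1)^{\mathsf T}/\|\mathbf Z_6\|.$$

Their first factors have columns proportional to $\mathbf e_j$ and $\mathbf e_i\pm\mathbf e_j$, $i\neq j$. The given decomposition is therefore the only one whose first factor is column-wise orthogonal. Yet $\mathbf x\in\mathcal M_1\cap\mathcal N$ is a fixed point of (1), and it yields none of the components of that decomposition.

## 6. Conclusion

We have given a short proof that CAPD, suitably scaled, extracts exact components of a column-wise orthogonal tensor with an essentially unique CP decomposition, provided that its iterates converge to intersection points. The proof consists of one classical splitting of the tensor and the observation that a single vector annihilates all but one of the resulting terms.
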